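# Limits of convexifying signal classes with stable transport transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transport transform represents a signal by a map that pushes a fixed reference onto it. Aldroubi, Li and Rohde showed that, in dimension $d\ge2$, the composition property by which the Linear Optimal Transport (LOT) transform makes signal classes convex holds for all signals only under translations and isotropic scalings. We determine how much can be gained by replacing LOT with any other rule for choosing transport maps. The rule is only required to be stable, that is, uniformly continuous in the Wasserstein distance on the signals supported in any fixed ball. We prove that a generative model whose classes all become convex under a stable transform has at most $d+1$ parameters. Only translations and isotropic scalings, applied after one fixed deformation, attain this bound. A group of diffeomorphisms is convexified by some stable transform if and only if it is convex and either consists of translations and isotropic scalings or acts freely and properly. We also determine exactly which groups of homeomorphisms can have the composition property.

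*Keywords:* transport transforms, convexity, stability, generative models, transformation groups.

## 1. Introduction

The Cumulative Distribution Transform (CDT) [15] and the LOT transform [18] encode a normalized signal $p$ by the optimal transport map $\widehat p$ from a reference $r$ to $p$. They are useful in classification and estimation because they can turn the deformations of a template into a convex set, to which linear methods apply.

Aldroubi, Li and Rohde [1] studied this effect for the algebraic generative model
$$\mathcal S_{p,\mathcal H}=\{p_h=|\det J_h|\cdot p\circ h\mid h\in\mathcal H\},$$
where $\mathcal H$ is a set of diffeomorphisms. The transformed class is convex whenever $\mathcal H^{-1}$ is convex and the *composition property* $\widehat{p_h}=h^{-1}\circ\widehat p$ holds. On the line, every increasing $h$ has this property. For $d\geq2$, the only optimal diffeomorphisms that have it for all $p$ are the members of
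$$\mathcal H_a=\{x\mapsto ax+b\mid a>0,\ b\in\mathbb R^d\}$$
[1, Theorem 4.4]. This paper asks whether a better transform could remove that limitation.

### 1.1. An overview of earlier work

Larger models have been handled by restricting the templates, as in [1, Section 4.1] and the work of Khurana, Kannan, Cloninger and Moosmüller on shears [9]. Moosmüller and Cloninger [13] treat small perturbations of $\mathcal H_a$. These results concern quadratic optimal transport, and the obstructions in [1, 9] come from the symmetry of the Jacobian of a Brenier map.

Other transport maps avoid that obstruction. The Knothe–Rosenblatt map is the unique increasing triangular transport [4], so it has the composition property for the infinite-dimensional convex group of increasing triangular diffeomorphisms. However, it is not continuous in the Wasserstein distance, whereas LOT is Hölder continuous for regular references [5, 10]. We show that this loss of stability is unavoidable.

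A conflict between equivariance and continuity also appears in the work of Dym, Lawrence and Siegel [6], who rule out continuous canonicalization for permutation and orthogonal groups. Compact groups are easy to exclude in our problem. The difficulty lies with noncompact groups, which a priori may be infinite-dimensional.

### 1.2. Contributions

#### 1.2.1. The composition property for stable transforms

For any stable transport transform in dimension $d\ge2$, the homeomorphisms with the composition property form a Lie group of dimension at most $d+1$ (Theorem 3.2). A closed group has this property for some stable transform exactly when it acts properly on pairs of distinct points and has no nontrivial compact subgroup (Theorem 3.1).

#### 1.2.2. The sharp limit on convexification

If all classes of a model are convex under a stable transform, then the composition property must hold, up to one fixed deformation (Theorem 4.1). This answers the first multi-dimensional question in [1, Section 5.2] negatively when convexity is required for every template. Such a model has at most $d+1$ parameters, and the extremal models are pieces of cosets of $\mathcal H_a$ (Theorem 4.2). For groups we obtain a necessary and sufficient condition (Theorem 4.3).

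#### 1.2.3. Practical implications

Suppose a model contains the identity together with a linear shear, an anisotropic scaling, or a local deformation of an image that leaves the background fixed. Then every stable transport transform leaves one of its classes nonconvex. Changing the reference, changing the cost, or learning the transport maps cannot repair this while stability is retained.

### 1.3. Paper organization

Section 2 defines stable transforms. Section 3 treats the composition property and Section 4 treats convexity, with proofs at the end of each section. Section 5 gives a summary and open questions.

## 2. Preliminaries, Notation and Model Assumptions

### 2.1. Signals and transforms

Throughout, $d\ge2$. We identify a density with the measure it defines and use the following notation.

| Symbol | Description |
|---|---|
| $\mathcal P_d$ | compactly supported probability densities on $\mathbb R^d$ (signals) |
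| $\mathcal M$ | compactly supported Borel probability measures on $\mathbb R^d$ |
| $\mathcal P_d(B)$, $\mathcal M(B)$ | those supported in a closed ball $B$ |
| $\mathbb T_r$ | the LOT transform with reference $r\in\mathcal P_d$ |
| $\mathrm{Conf}$ | the space of pairs $(x,y)\in\mathbb R^d\times\mathbb R^d$ with $x\ne y$ |

On $\mathcal M(B)$ the Wasserstein distance $W_2$ induces the weak topology. This space is compact, and both $\mathcal P_d(B)$ and the finitely supported measures are dense in it.

**Definition 2.1.** A *transport transform* with reference $r\in\mathcal P_d$ is any map $\mathbb T:\mathcal P_d\to L^2(r;\mathbb R^d)$ such that $\mathbb T(p)_\#r=p$ for all $p$. It is *stable* if its restriction to each $\mathcal P_d(B)$ is uniformly continuous with respect to $W_2$.

Stability is equivalent to the existence of an extension to $\mathcal M$ that is continuous on each $\mathcal M(B)$. The extension is unique and satisfies $\mathbb T(\mu)_\#r=\mu$, and we also call it $\mathbb T$. We regard $\mathbb T(\mu)$ as a random vector with law $\mu$ on the probability space $(\mathbb R^d,r)$. A stable transform is thus a form of continuous Skorokhod representation (cf. [3]).

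LOT is stable for every reference, by the stability theorem for optimal maps [17, Corollary 5.23]. The same holds for optimal transport with cost $|x-y|^s$, $s>1$, whose optimal plans are also unique and given by maps [7].

### 2.2. Generative models and the composition group

Since $p_h=(h^{-1})_\#p$, we have $\mathcal S_{p,\mathcal H}=\{g_\#p\mid g\in\mathcal H^{-1}\}$.

**Definition 2.2.** A transform $\mathbb T$ *convexifies* a nonempty set $\mathcal H$ of $C^1$-diffeomorphisms of $\mathbb R^d$ if $\mathbb T(\mathcal S_{p,\mathcal H})$ is convex for every $p\in\mathcal P_d$.

The members of $\mathcal H$ need not be gradients. We write $gh$ for $g\circ h$, and we often use the fact that $f\mapsto f\circ h$ is linear in $f$.

With the topology of locally uniform convergence, $\mathrm{Homeo}(\mathbb R^d)$ is a separable metrizable topological group [2]. The *composition group* $G_{\mathbb T}$ of a stable transform consists of the homeomorphisms $g$ such that
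$$\mathbb T(g_\#\mu)=g\circ\mathbb T(\mu)\qquad\text{for all }\mu\in\mathcal M.\tag{1}$$
Both sides are continuous in $g$ and in $\mu\in\mathcal M(B)$. Hence $G_{\mathbb T}$ is a closed subgroup, and it suffices to check (1) on a dense subset of each $\mathcal M(B)$.

A subgroup $G\subseteq\mathrm{Homeo}(\mathbb R^d)$ acts *properly* on a metrizable space $Z$ if a sequence $g_n\in G$ has a subsequence converging in $G$ whenever, for some $z_n$, both $z_n$ and $g_nz_n$ converge in $Z$. It acts *freely* if only the identity has a fixed point.

The following example shows the conflict between (1) and stability in a quantitative form.

**Example 1.** Let $\mathbb T$ be any transport transform in the plane, and let $\omega$ be its modulus of continuity on signals supported in $[-1,1]^2$. Let $\varepsilon$ be the supremum of the $L^2(r)$ error in (1) over these signals and over $g=\mathrm{diag}(1,\lambda)$ and $g=\mathrm{diag}(\lambda,1)$, $0<\lambda\le1$. Then
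$$2\varepsilon+\omega(0+)\ge\sqrt2 .$$
To see this, let $p$ be uniform on the two squares $\pm[1-\delta,1]^2$, and let $q$ be its reflection in the horizontal axis. Write $\mathbb T(p)=(X,Y)$ and $\mathbb T(q)=(X',Y')$. The signals have the same marginals, so $W_2(g_\#p,g_\#q)\to0$ as $\lambda\to0$. Hence $\|X-X'\|$ and $\|Y-Y'\|$ are both at most $2\varepsilon+\omega(0+)$. On the other hand,
$$\|Y-Y'\|\ge\|X+X'\|-2\delta,\qquad \|X-X'\|^2+\|X+X'\|^2\ge4(1-\delta)^2 .$$
Letting $\delta\to0$ gives the bound.

## 3. Stable transforms and the composition property

**Theorem 3.1.** *For a closed subgroup $G\subseteq\mathrm{Homeo}(\mathbb R^d)$ and a reference $r\in\mathcal P_d$, the following are equivalent.*

*(a) $G\subseteq G_{\mathbb T}$ for some stable transport transform $\mathbb T$ with reference $r$.*

*(b) $G$ acts properly on $\mathrm{Conf}$ and has no nontrivial compact subgroup.*

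**Theorem 3.2.** *Let $\mathbb T$ be a stable transport transform. Then $G=G_{\mathbb T}$ is a Lie group of dimension at most $d+1$. Moreover:*

1. *If $g\in G\setminus\{Id\}$ fixes $z$, then the constant map $z$ is a locally uniform limit of integer powers of $g$.*
2. *Two elements of $G$ that agree at two distinct points are equal.*
3. *Every stabilizer $G_z=\{g\in G\mid g(z)=z\}$ has dimension at most one.*

**Example 2.** Let $M$ be a real matrix whose eigenvalues have positive real parts. The group $\{x\mapsto e^{tM}x+b\mid t\in\mathbb R,\ b\in\mathbb R^d\}$ is closed and has no nontrivial compact subgroup. It acts properly on $\mathrm{Conf}$, because $|e^{tM}v|$ tends to $0$ as $t\to-\infty$ and to $\infty$ as $t\to\infty$, locally uniformly in $v\neq0$. Thus many groups attain the bound $d+1$. For instance, some stable transform has the composition property for all translations and all parabolic scalings $(x,y)\mapsto(ax,a^2y)$, $a>0$.

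### 3.1. Proofs of Section 3

Both theorems rest on the following proposition, proved in Section 3.1.3. Its conclusion is a version of the convergence property of Gehring and Martin [8].

**Proposition 3.3.** *Let $\mathbb T$ be stable and let $g_n\in G_{\mathbb T}$. Suppose that $x_n$ and $g_n(x_n)$ are bounded for some points $x_n$. Then, along a subsequence, either $g_n$ converges in $G_{\mathbb T}$, or one of $g_n$ and $g_n^{-1}$ converges locally uniformly to a constant.*

#### 3.1.1. Proof of Theorem 3.1

**(a) implies (b).** Closed subgroups inherit (b), so we may take $G=G_{\mathbb T}$. If $(x_n,y_n)$ and $(g_n(x_n),g_n(y_n))$ converge in $\mathrm{Conf}$, then no subsequence of $g_n$ or $g_n^{-1}$ converges to a constant. Proposition 3.3 therefore gives properness.

Let $K\subseteq G$ be a compact subgroup, and let $\mu$ be the image of its Haar probability measure under $k\mapsto k(x)$. For $k\in K$, (1) gives $k\circ\mathbb T(\mu)=\mathbb T(\mu)$. So $k$ fixes every point of $\operatorname{supp}\mu$, including $x$. Since $x$ is arbitrary, $K$ is trivial.

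**(b) implies that $G$ is a Lie group.** Take points $x,y$ with $|x-y|=3$. By properness,
$$\{g\in G: |g(x)-x|\le1,\ |g(y)-y|\le1\}$$
is a compact neighborhood of $Id$. Any subgroup inside it has compact closure and is trivial. By the Gleason–Yamabe theorem [12], a locally compact group with a neighborhood of the identity containing no nontrivial subgroup is a Lie group.

**(b) implies (a).** We normalize a measure by an element of $G$, apply LOT, and undo the normalization. Normalizations need only exist locally, so we combine them with invariant weights. This idea comes from Milnor's construction of universal bundles [11], and it also underlies the weighted frames of [6].

*Step 1: local normalizations.* Let $\mathrm{Prob}$ be the space of all Borel probability measures on $\mathbb R^d$, with a metric $\rho$ for the weak topology. Let $Z$ be the open subset of non-Dirac measures. The group $G$ acts continuously on $Z$.

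This action is proper. Suppose that $\mu_n\to\mu$ and $g_{n\#}\mu_n\to\nu$ in $Z$. A subsequence of $(Id,g_n)_\#\mu_n$ converges to a coupling of $\mu$ and $\nu$. Neither marginal is a Dirac mass, so the support of this coupling contains points $(x,x')$ and $(y,y')$ with $x\neq y$ and $x'\neq y'$. These are limits of points on the graphs of $g_n$, so properness on $\mathrm{Conf}$ gives a convergent subsequence of $g_n$. In particular, stabilizers in $Z$ are compact, and hence trivial.

We now use Palais's slice theorem [14, Theorem 2.3.3] in the following form. Suppose a Lie group $G$ acts continuously and freely on a completely regular space, and each point has a neighborhood $V$ for which $\{g\mid gV\cap V\ne\emptyset\}$ is relatively compact. Then each point has an invariant open neighborhood with a continuous equivariant map to $G$.

Properness implies this hypothesis, since $Z$ is metrizable and $G$ is locally compact and second countable. We obtain a countable cover of $Z$ by invariant open sets $U_i$, $i\ge1$, and continuous maps $s_i:U_i\to G$ with $s_i(g_\#\mu)=g\,s_i(\mu)$. Index the cover so that each member occurs infinitely often.

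*Step 2: invariant weights.* Put
$$\psi_i(\mu)=\min\Big\{1,\ \rho(\mu,\mathrm{Prob}\setminus U_i),\ \Big(i-\int|x|^2d\mu\Big)_+\Big\},\qquad \phi_i(\mu)=\sup_{g\in G}\psi_i(g_\#\mu).$$
The function $\psi_i$ is upper semicontinuous on $\mathrm{Prob}$ and continuous on each $\mathcal M(B)$. Hence $\phi_i$ is lower semicontinuous on $\mathcal M(B)$. It is also invariant and vanishes outside $U_i$.

To prove upper semicontinuity on $Z$, let $\mu_n\to\mu\in Z$ and $\psi_i(g_{n\#}\mu_n)\to c>0$. The second moments of $g_{n\#}\mu_n$ are eventually at most $i$, so a subsequence converges to some $\nu$ with $\psi_i(\nu)\ge c$. Then $\nu\in Z$, and properness gives $\nu=g_\#\mu$ for some $g\in G$. Thus $\phi_i(\mu)\ge c$.

At each point of $Z\cap\mathcal M$ some $\phi_i$ is positive. Therefore the functions
$$t_0=0,\qquad t_i=\sum_{j\le i}2^{-j}\phi_j\Big/\sum_{j\ge1}2^{-j}\phi_j$$
are invariant, continuous on each $Z\cap\mathcal M(B)$, and increase to $1$.

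*Step 3: the transform.* Since $r$ has no atoms, there is a measurable map $(\xi,\tau):\mathbb R^d\to\mathbb R^d\times[0,1)$ pushing $r$ to the product of $r$ and Lebesgue measure. Set $\mathbb T(\delta_x)\equiv x$. For $\mu\in Z\cap\mathcal M$, set
$$\mathbb T(\mu)=s_i(\mu)\circ\mathbb T_r\big((s_i(\mu)^{-1})_\#\mu\big)\circ\xi\quad\text{on }\{t_{i-1}(\mu)\le\tau<t_i(\mu)\}.$$
This event is empty unless $\mu\in U_i$. Each expression on the right has law $\mu$ and is independent of $\tau$, so $\mathbb T(\mu)$ has law $\mu$. Equation (1) holds for $g\in G$ because the $s_i$ are equivariant and the $t_i$ are invariant.

The $i$th expression is continuous on $U_i\cap\mathcal M(B)$ by the stability of LOT, and it takes values in $B$. Near a given non-Dirac $\mu$, finitely many events with $\phi_i(\mu)>0$ carry all but an arbitrarily small probability. So $\mathbb T$ is continuous on $Z\cap\mathcal M(B)$. It is continuous at Dirac masses because $\|\mathbb T(\mu)-x\|=W_2(\mu,\delta_x)$. ∎

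#### 3.1.2. Proof of Theorem 3.2

We have shown that $G$ is a Lie group with no nontrivial compact subgroup. Let $g\ne Id$ fix $z$. Its integer powers do not form a relatively compact set, so some sequence of them has no subsequence converging in $G$. All these powers fix $z$, so Proposition 3.3 gives assertion 1. Such a $g$ cannot fix a second point, which gives assertion 2.

Let $B$ be the closed unit ball about $z$, and put
$$O_\pm=\{g\in G_z\mid g^{\pm m}(B)\subseteq\operatorname{int}B\text{ for some }m\ge1\}.$$
These sets are open in $G_z$ and are exchanged by inversion. They cover $G_z\setminus\{Id\}$ by assertion 1. They are disjoint: otherwise some power of $g$ and its inverse would both map $B$ into its interior.

If $\dim G_z\ge2$, the identity component of $G_z$ with $Id$ removed would be nonempty, connected and invariant under inversion. This contradicts the preceding paragraph, and proves assertion 3.

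Finally, the manifold $G/G_z$ injects continuously into $\mathbb R^d$. Invariance of domain gives $\dim G\le d+\dim G_z\le d+1$. ∎

#### 3.1.3. Proof of Proposition 3.3

Every sequence in $G_{\mathbb T}$ has a subsequence $g_n$ whose graphs converge in the sense of Kuratowski to a closed, possibly empty, set $R\subseteq\mathbb R^d\times\mathbb R^d$. This means that every point of $R$ is the limit of a sequence $(x_n,g_n(x_n))$, and that every cluster point of any sequence $(x_n,g_n(x_n))$ lies in $R$. We call $R$ a *limit graph*. Its transpose is the limit graph of $g_n^{-1}$. In the next four lemmas, $R$ is the limit graph of $g_n$.

**Lemma 3.4.** *If $\gamma$ is a compactly supported probability measure on $R$ with marginals $\mu$ and $\nu$, then $(\mathbb T(\mu),\mathbb T(\nu))$ has law $\gamma$.*

*Proof.* By continuity, it suffices to treat a finite sum $\gamma=\sum a_i\delta_{(x_i,y_i)}$. Choose $x_i^n\to x_i$ with $g_n(x_i^n)\to y_i$, and put $\mu_n=\sum a_i\delta_{x_i^n}$. By (1), the pair $(\mathbb T(\mu_n),\mathbb T(g_{n\#}\mu_n))$ has law $(Id,g_n)_\#\mu_n$. Let $n\to\infty$. ∎

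For $x\ne y$, define a random sign $\sigma(x,y)\in L^2(r)$ by
$$\mathbb T\big(\tfrac12\delta_x+\tfrac12\delta_y\big)=\frac{x+y}2+\sigma(x,y)\,\frac{x-y}2 .$$
The map $\sigma$ is continuous on $\mathrm{Conf}$, its values are unit vectors, and $\sigma(y,x)=-\sigma(x,y)$. Lemma 3.4 gives
$$\sigma(x,y)=\sigma(x',y')\quad\text{if }(x,x'),(y,y')\in R,\ x\ne y,\ x'\ne y'.\tag{2}$$

**Lemma 3.5.** *(i) Let $(x,z)\in R$, let $U$ be a closed ball centered at $x$, and let $\epsilon>0$. If $R$ misses $U\times\{v:|v-z|=\epsilon\}$, then $|g_n-z|<\epsilon$ on $U$ for large $n$.*

*(ii) If $R$ is the graph of a map $f:D\to\mathbb R^d$, then $D$ is open and $g_n\to f$ locally uniformly on $D$.*

*Proof.* (i) A compact set disjoint from $R$ meets only finitely many of the graphs. So, for large $n$, the connected set $g_n(U)$ misses the sphere and contains a point inside it.

(ii) Let $x\in D$ and $\epsilon>0$. Since $R$ is closed, (i) applies with $z=f(x)$ and a small ball $U$. For $y\in U$ the sequence $g_n(y)$ is bounded, so $y\in D$ and $g_n(y)\to f(y)$. Hence $|g_n-f|\le2\epsilon$ on $U$ for large $n$. Any compact subset of $D$ is covered by finitely many such balls. ∎

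The next lemma says that collapsing two points forces the whole space to collapse. It fails in dimension one.

**Lemma 3.6.** *If $R$ contains $(x,z)$ and $(y,z)$ with $x\ne y$, then $g_n\to z$ locally uniformly on $\mathbb R^d$.*

*Proof.* The set $F=\{w\mid(w,z)\in R\}$ is closed. We first show that it has at least three points. Choose $x_n\to x$ and $y_n\to y$ whose images under $g_n$ tend to $z$. The preimage of the segment $[g_n(x_n),g_n(y_n)]$ is a path from $x_n$ to $y_n$, so it contains a point $u_n$ with $|u_n-x_n|=|y_n-x_n|/2$. Any cluster point of $u_n$ is a third point of $F$.

Let $E$ be the set of $w\in F$ for which there are $(w_k,v_k)\in R$ with $w_k\to w$ and $v_k\ne z$. For $w\in E$ and $u\in F\setminus\{w\}$, equation (2) gives
$$\sigma(u,w)=\lim_k\sigma(u,w_k)=\lim_k\sigma(z,v_k).$$
The right side does not depend on $u$; call it $\alpha(w)$. For distinct $w,w'\in E$ we obtain
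$$\alpha(w)=\sigma(w',w)=-\sigma(w,w')=-\alpha(w').$$
Three unit vectors cannot be pairwise opposite, so $E$ has at most two points.

Each $w\in F\setminus E$ is the center of a closed ball $U$ with $R\cap(U\times\mathbb R^d)\subseteq U\times\{z\}$. By Lemma 3.5(i), $g_n\to z$ uniformly on $U$, and so $U\subseteq F$. Thus $F\setminus E$ is nonempty, open and closed in $\mathbb R^d\setminus E$, which is connected because $d\ge2$. It follows that $g_n\to z$ locally uniformly on $\mathbb R^d\setminus E$.

In particular, the convergence is uniform on the boundary of any ball $B$ containing $E$ in its interior. The compact set $g_n(B)$ lies in the convex hull of its boundary $g_n(\partial B)$, so the convergence is uniform on $B$. ∎

Applying Lemma 3.6 to $g_n$ and to $g_n^{-1}$, we see that a limit graph is $\mathbb R^d\times\{z\}$, or $\{z\}\times\mathbb R^d$, or the graph of an injective map.

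**Lemma 3.7.** *If $R$ contains $(a,a)$ and $(b,b)$ with $a\ne b$, then $R$ is the diagonal.*

*Proof.* Here $R$ is the graph of an injective map $f$. By Lemma 3.5(ii), its domain $D$ is open and $f$ is continuous. Also, $g_n^m(x)\to f^m(x)$ as $n\to\infty$ whenever the iterate $f^m(x)$ is defined. Using the maps $g_{n_j}^{m_j}$ with $n_j$ sufficiently large, we obtain the following fact.

$(*)$ Given finitely many convergent sequences of the form $(x_j,f^{m_j}(x_j))$, with common exponents $m_j\ge1$, their limits lie in a single limit graph that contains $(a,a)$ and $(b,b)$. In particular, they lie on the graph of an injective map.

The fixed set $\{x\mid(x,x)\in R\}$ is closed and nonempty, so it suffices to show that it is open. Let $f(w)=w$, and let $B\subseteq D$ be a closed ball centered at $w$.

We claim that all points sufficiently close to $w$ have their forward orbits in $B$. Otherwise there are $x_j\to w$ whose orbits first leave $B$ at times $m_j\ge1$. The points $f^{m_j}(x_j)$ lie in $f(B)\setminus B$, so along a subsequence they converge to some $u\ne w$. The limits $(w,u)$ and $(w,w)$ contradict $(*)$.

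Now let $x$ have its forward orbit in $B$, and let $\mu$ be a weak cluster point of $\frac1N\sum_{m=1}^N\delta_{f^m(x)}$. Then $f_\#\mu=\mu$. By Lemma 3.4, $(Id,f)_\#\mu$ is the law of $(\mathbb T(\mu),\mathbb T(\mu))$. Hence $f$ fixes every point of $\operatorname{supp}\mu$.

Choose $v\in\operatorname{supp}\mu$ and exponents with $f^{m_j}(x)\to v$. Then also $f^{m_j}(f(x))\to f(v)=v$. Applying $(*)$ to the limits $(x,v)$ and $(f(x),v)$ gives $f(x)=x$. ∎

*Proof of Proposition 3.3.* Pass to a subsequence with limit graph $R$, which is nonempty by hypothesis. If neither $g_n$ nor $g_n^{-1}$ converges to a constant, then $R$ is the graph of a bijection $f:D\to D'$. By Lemma 3.5(ii), both sets are open, $g_n\to f$ locally uniformly on $D$, and $g_n^{-1}\to f^{-1}$ locally uniformly on $D'$.

We finish as in the classical argument for isometry groups [16]. For any $m_j,n_j\to\infty$, the maps $g_{m_j}^{-1}g_{n_j}$ converge to $Id$ on $D$. By Lemma 3.7, all limit graphs of their subsequences equal the diagonal. By Lemma 3.5(ii), they converge to $Id$ on all of $\mathbb R^d$.

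Consequently, for each $x$ there is an $m$ with $|g_m^{-1}g_n(x)-x|\le1$ for all $n\ge m$. Then $g_n(x)$ is bounded, so $x\in D$. Hence $D=\mathbb R^d$, and by symmetry $D'=\mathbb R^d$. Thus $f$ is a homeomorphism, and it belongs to the closed group $G_{\mathbb T}$. ∎

## 4. Stable transforms and generative models

In [1], the composition property is a sufficient condition for convexity to pass from $\mathcal H^{-1}$ to the transformed classes. For stable transforms it is also necessary.

**Theorem 4.1.** *Let $\mathbb T$ be a stable transport transform, let $\mathcal H$ be a set of $C^1$-diffeomorphisms, and let $g_0\in\mathcal H^{-1}$. Then $\mathbb T$ convexifies $\mathcal H$ if and only if $\mathcal H^{-1}$ is convex and $\mathcal H^{-1}g_0^{-1}\subseteq G_{\mathbb T}$.*

By the number of parameters of such a model we mean the dimension of the convex set $\mathcal H^{-1}$.

**Theorem 4.2.** *Suppose that some stable transport transform convexifies $\mathcal H$, and let $g_0\in\mathcal H^{-1}$.*

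1. *If $g_1\in\mathcal H^{-1}$ and $g_1(x)=g_0(x)=z$ at some point $x$, then $g_1=z+a(g_0-z)$ for some $a>0$.*
2. *$\dim\mathcal H^{-1}\le d+1$. If equality holds, then $\mathcal H^{-1}\subseteq\mathcal H_a\,g_0$.*

LOT attains this bound with $\mathcal H=\mathcal H_a$. For groups, which are the models that partition the signal space in [1], we have an exact criterion.

**Theorem 4.3.** *A group $\mathcal H$ of $C^1$-diffeomorphisms of $\mathbb R^d$ is convexified by some stable transport transform if and only if it is convex and one of the following holds:*

1. *$\mathcal H\subseteq\mathcal H_a$;*
2. *$\mathcal H$ acts freely and properly on $\mathbb R^d$.*

Among the groups considered in [1], no stable transform improves on LOT.

**Corollary 4.4.** *Let $\mathcal H$ be a group of $C^1$-diffeomorphisms that are gradients of convex functions. If some stable transport transform convexifies $\mathcal H$, then $\mathcal H$ is a convex subgroup of $\mathcal H_a$, and so LOT convexifies it.*

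### 4.1. Examples and the role of the hypotheses

**Example 3.** The second case of Theorem 4.3 contains groups outside $\mathcal H_a$. The planar groups
$$\{(x,y)\mapsto(x+a,\ y+ax+b)\}\quad\text{and}\quad\{(x,y)\mapsto(x+a,\ y+be^x)\},\qquad a,b\in\mathbb R,$$
are convex and act freely and properly. For the first, the transform can be written down directly. Let $s(\mu)$ be the unique member that sends the origin to the mean of $\mu$. Since the group consists of affine maps, $s(g_\#\mu)=g\,s(\mu)$. Hence
$$\mathbb T(\mu)=s(\mu)\circ\mathbb T_r\big((s(\mu)^{-1})_\#\mu\big)\tag{3}$$
is stable and convexifies the group.

**Remark 4.5.** Both standing hypotheses are needed. In dimension one, the CDT is an isometry for $W_2$ and convexifies the group of all increasing diffeomorphisms [1].

Uniform continuity also cannot be weakened to continuity at each signal. In (3), take $s(p)(x)=L_px+m_p$, where $m_p$ is the mean of $p$ and $L_p$ is the Cholesky factor of its covariance. The resulting transform is continuous on each $\mathcal P_d(B)$. It convexifies the $d(d+3)/2$-dimensional group of affine maps whose linear part is lower triangular with positive diagonal.

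### 4.2. Proofs of Section 4

#### 4.2.1. Proof of Theorem 4.1

Convexity is assumed only for templates with a density. We use the Baire category theorem to reach measures with atoms, and then identify the atoms by their masses.

**Lemma 4.6.** *Let $\mathbb T$ be stable and let $g$ be a $C^1$-diffeomorphism. Suppose that, for all $p\in\mathcal P_d$ and $t\in[0,1]$, the law of $(1-t)\mathbb T(p)+t\,\mathbb T(g_\#p)$ is the image of $p$ under a locally Lipschitz map. Then $g\in G_{\mathbb T}$.*

*Proof.* Fix a closed ball $B$. For $\mu\in\mathcal M(B)$, let $\gamma_\mu$ be the law of $(\mathbb T(\mu),\mathbb T(g_\#\mu))$. It depends continuously on $\mu$. Put $\pi_t(x,y)=(1-t)x+ty$.

For $L\in\mathbb N$, let $E_L$ be the set of $(\mu,t)\in\mathcal M(B)\times[0,1]$ such that $\pi_{t\#}\gamma_\mu=f_\#\mu$ for some $L$-Lipschitz $f:B\to\mathbb R^d$ with $|f|\le L$. These sets are closed by the Arzelà–Ascoli theorem, and they cover $\mathcal P_d(B)\times[0,1]$.

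Give $\mathcal P_d(B)$ the complete $L^1$ metric, and let $O$ be a nonempty open subset. By the Baire category theorem there are $p\in O$, $L$, $\epsilon>0$ and a nonempty open interval $I\subseteq[0,1]$ such that
$$(q,t)\in E_L\quad\text{whenever }q\in\mathcal P_d(B),\ \|q-p\|_1\le2\epsilon,\ t\in I.$$
We show that (1) holds at this $p$.

Let $Q\subseteq B$ be a Borel set with $0<\int_Qp\le\epsilon$. Let $\beta=\sum a_i\delta_{x_i}$ be a finite sum with distinct points $x_i\in B$, distinct masses $a_i>0$, and total mass $\int_Qp$. Put $\mu=p\mathbf 1_{B\setminus Q}+\beta$. This is a weak limit of signals $q$ as above, so $(\mu,t)\in E_L$ for all $t\in I$.

The atoms of $\gamma_\mu$ lie among the points $(x_i,g(x_j))$. The masses $c_{ij}\geq0$ of these points satisfy $\sum_jc_{ij}\le a_i$ and $\sum_ic_{ij}\le a_j$.

For $s\ne t$, a fiber of $\pi_s$ and a fiber of $\pi_t$ meet in exactly one point. Hence the atomless part of $\gamma_\mu$ gives positive mass to at most countably many fibers in total. For the same reason, $\pi_t$ separates the points $(x_i,g(x_j))$ for all but finitely many $t$. So there is $t\in I$ for which the atoms of $\pi_{t\#}\gamma_\mu$ have exactly the nonzero masses $c_{ij}$.

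For this $t$ we have $\pi_{t\#}\gamma_\mu=f_\#\mu\ge\sum a_i\delta_{f(x_i)}$ for some $f$. Merging atoms cannot decrease the sum of their squared masses, so
$$\sum_ia_i^2\le\sum_{i,j}c_{ij}^2\le\sum_i\Big(\sum_jc_{ij}\Big)^2\le\sum_ia_i^2 .$$
Thus row $i$ has a single nonzero entry, equal to $a_i$. In the same way, column $j$ has a single nonzero entry, equal to $a_j$. The masses are distinct, so $c_{ii}=a_i$. This says that $\gamma_\mu\ge(Id,g)_\#\beta$.

Letting $\beta\to p\mathbf 1_Q$ weakly gives $\gamma_p\ge(Id,g)_\#(p\mathbf 1_Q)$. Partition $B$ into finitely many such sets $Q$. The corresponding lower bounds are mutually singular, so $\gamma_p\ge(Id,g)_\#p$. Both sides are probability measures, so they are equal, which is (1) at $p$.

Since $O$ and $B$ were arbitrary, (1) holds on a dense subset of each $\mathcal M(B)$. ∎

*Proof of Theorem 4.1.* Put $\mathcal K=\mathcal H^{-1}g_0^{-1}$. This set contains $Id$, and it is convex exactly when $\mathcal H^{-1}$ is. Since $p\mapsto g_{0\#}p$ is a bijection of $\mathcal P_d$, the classes of the model are the sets $\{k_\#p\mid k\in\mathcal K\}$, $p\in\mathcal P_d$.

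If $\mathcal K\subseteq G_{\mathbb T}$, the transformed classes are $\{k\circ\mathbb T(p)\mid k\in\mathcal K\}$. These are convex when $\mathcal K$ is convex.

Conversely, suppose that $\mathbb T$ convexifies $\mathcal H$. Every $g\in\mathcal K$ satisfies the hypothesis of Lemma 4.6, so $\mathcal K\subseteq G_{\mathbb T}$. Let $f$ be a convex combination of two members of $\mathcal K$. Taking $p$ uniform on the ball of radius $n$ about the origin, we find $k_n\in\mathcal K$ equal to $f$ on that ball. All the $k_n$ agree on the unit ball, so they coincide by Theorem 3.2(2). Hence $f=k_1\in\mathcal K$. ∎

#### 4.2.2. Proof of Theorem 4.2

Let $G=G_{\mathbb T}$, where $\mathbb T$ is a stable transform convexifying $\mathcal H$.

(1) Put $k=g_1g_0^{-1}$, and assume $k\ne Id$. By Theorem 4.1, the segment from $Id$ to $k$ lies in $G$. Its members fix $z$, so it lies in the identity component $G_z^\circ$ of $G_z$. By Theorem 3.2(3), $G_z^\circ$ is one-dimensional. By invariance of domain, the open segment $J$ between $Id$ and $k$ is open in $G_z^\circ$.

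Let $\Lambda$ be the affine line of maps through $Id$ and $k$. For $u\in G_z^\circ$ near $Id$, the set $Ju\cap J$ is nonempty and open in $G_z^\circ$. The lines $\Lambda u$ and $\Lambda$ then share more than one point, so they coincide. Such elements $u$ generate $G_z^\circ$. Hence $u\in\Lambda u=\Lambda$ for every $u\in G_z^\circ$.

In particular, $\Lambda$ contains all powers of $k$. By Theorem 3.2(1), it contains the constant map $z$. Therefore $k=z+a(Id-z)$ for some real $a$. We have $a>0$ because the segment from $Id$ to $k$ contains no constant map.

(2) Suppose $\mathcal H^{-1}$ contains a simplex of dimension $m\ge d+1$, with barycenter $g_*$. There is then an $m$-dimensional vector space $V$ of maps such that $Id+X\in\mathcal H^{-1}g_*^{-1}$ for all small $X\in V$.

By part (1), the kernel of the evaluation map $V\to\mathbb R^d$, $X\mapsto X(z)$, lies in the line spanned by $Id-z$. It follows that $m=d+1$ and that $Id-z\in V$ for every $z$. These maps span the $(d+1)$-dimensional space $\{x\mapsto ax+b\mid a\in\mathbb R,\ b\in\mathbb R^d\}$, which therefore equals $V$.

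Thus $\dim\mathcal H^{-1}=d+1$, and every member of $\mathcal H^{-1}g_*^{-1}$ has the form $ax+b$. As before, convexity forces $a>0$. Hence $\mathcal H^{-1}\subseteq\mathcal H_ag_*=\mathcal H_ag_0$. ∎

#### 4.2.3. Proofs of Theorem 4.3 and Corollary 4.4

*Necessity.* By Theorems 4.1 and 4.2, $\mathcal H$ is a finite-dimensional convex subset of $G_{\mathbb T}$. Let $A$ be its affine hull. Right multiplications by members of $\mathcal H$ are affine bijections of $A$ that preserve $\mathcal H$ and act transitively on it. Since $\mathcal H$ has a relative interior point, it is open in $A$. It is therefore a locally compact subgroup of $G_{\mathbb T}$, and hence closed.

Suppose first that some $g\in\mathcal H\setminus\{Id\}$ fixes a point $z$. By Theorem 4.2(1), $g$ is an isotropic scaling about $z$, and we may assume its ratio is less than one. For any $h\in\mathcal H$, the constant map $h(z)=\lim_n hg^n$ lies in $A$. So $X=h-h(z)$ is a difference of two points of $A$, and $Id+\epsilon X\in\mathcal H$ for small $\epsilon>0$. This map fixes $z$, so $X$ is a multiple of $Id-z$ by Theorem 4.2(1). Thus $h(x)=ax+b$, with $a>0$ by convexity. Hence $\mathcal H\subseteq\mathcal H_a$.

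Otherwise $\mathcal H$ acts freely. Then no sequence in $\mathcal H$ converges locally uniformly to a constant. Indeed, its terms would eventually map a closed ball into its interior, so they would differ from $Id$ and have fixed points by Brouwer's theorem. Since $\mathcal H$ is closed, Proposition 3.3 shows that it acts properly.

*Sufficiency.* LOT convexifies the convex subgroups of $\mathcal H_a$ [1]. Suppose instead that $\mathcal H$ is convex and acts freely and properly on $\mathbb R^d$. Properness implies that $\mathcal H$ is closed in $\mathrm{Homeo}(\mathbb R^d)$ and acts properly on $\mathrm{Conf}$. Freeness makes the affine map $h\mapsto h(0)$ injective on $\mathcal H$, so $\dim\mathcal H\le d$.

If $K\subseteq\mathcal H$ is a compact subgroup, its Haar average $\bar k$ lies in the finite-dimensional convex set $\mathcal H$. It satisfies $\bar kk=\bar k$ for all $k\in K$, so $K$ is trivial. Theorem 3.1 gives a stable transform with $\mathcal H\subseteq G_{\mathbb T}$, and this transform convexifies $\mathcal H$ by Theorem 4.1. ∎

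*Proof of Corollary 4.4.* By Theorem 4.3, only the free and proper case needs attention. There $\mathcal H$ is open in its affine hull $A$, and it is closed in $A$ by properness. So $\mathcal H=A$. For $h\in\mathcal H$, the matrix $I+t(J_h(x)-I)$ is then symmetric and positive semidefinite for every real $t$ and every $x$. This forces $J_h=I$, so $h$ is a translation. ∎

## 5. Summary and Open questions

### 5.1. List of contributions

The gap between one and several dimensions found in [1] is shared by every stable way of representing signals by transport maps. For $d\ge2$, such a transform can convexify at most $d+1$ parameters of deformation for all templates, and LOT already convexifies every extremal model. The only groups outside $\mathcal H_a$ that become available by changing the transform are the convex groups that act freely and properly, and we constructed a stable transform for each of them.

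### 5.2. Open questions

Our results concern exact convexity for all templates, and transforms whose values are transport maps on $\mathbb R^d$. Relaxing these conditions leads to the following questions.

1. Given a Hölder modulus of continuity and a compact model, how close to convex can the transformed classes be? Example 1 gives a bound of this kind for the composition property in one case.
2. Which groups can be convexified by a stable injective feature map whose values need not be transport maps? The Radon CDT is a feature map of this kind.
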